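# Computational Limits of Simultaneous Hypothesis Testing Under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns simultaneous testing of normal means whose correlation matrix is known but arbitrary, when the means follow a two-groups "spike and slab" prior. The Bayes rule involves sums over $2^n$ models, and several fast procedures have been proposed in its place. We show that no polynomial time procedure comes within any constant factor of the Bayes risk, provided that random sparse linear equations modulo 2 with noise are pseudorandom. The result holds for every sufficiently small fixed proportion of signals, with uniformly small correlations and a condition number that stays bounded as the number of tests grows. For a fixed slab variance, the Bayes rule then identifies almost all the signals, whereas no polynomial time procedure does appreciably better than accepting every null hypothesis. The result also covers the usual sparse asymptotic framework, where it rules out asymptotic Bayes optimality in polynomial time under general dependence.

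## 1. Introduction

When test statistics are independent, good multiple testing procedures are also cheap. Bogdan et al. (2011) showed that the method of Benjamini and Hochberg (1995), henceforth the BH method, is asymptotically Bayes optimal under sparsity (ABOS) at suitable levels. That is, the ratio of its risk to the Bayes risk tends to one. Correlated statistics carry additional information about the means, as emphasized by Hall and Jin (2010). Procedures that use it have been developed for hidden Markov models (Sun and Cai, 2009), short range dependence (Xie et al., 2011) and sparse Gram matrices (Jin et al., 2014).

For an arbitrary known covariance matrix, Cohen et al. (2009) proposed the Maximum Residual Down (MRD) method. Ghosh and Chakrabarti (2015) studied the same problem under a two-groups prior. Since direct evaluation of the Bayes rule takes order $n2^n$ operations, they proposed the Bayesian Step Down (BSD) procedure as a substitute. They later found its simulated risk to be very close to the Bayes risk in one-factor models (Ghosh and Chakrabarti, 2026a), and proved that it is ABOS in those models (Ghosh and Chakrabarti, 2026b). As the latter paper notes, the count $n2^n$ is not a complexity lower bound. The basic question behind this line of work has thus remained open: does BSD, or any other feasible procedure, approach the Bayes risk under arbitrary dependence?

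We show that the answer is no, under a standard hardness assumption. *Firstly*, the conclusion applies to all polynomial time procedures and all constant approximation factors, on data drawn from the correctly specified model. *Secondly*, it holds with the proportion of signals and the slab variance both fixed, and with a bounded condition number. *Thirdly*, it holds when that proportion tends to zero, however slowly, so no polynomial time procedure is ABOS under general dependence. *Fourthly*, it limits the power of procedures that control the marginal false discovery rate (mFDR), and it rules out fast posterior sampling.

The closest earlier results concern sparse linear regression, to which our problem is equivalent after whitening. Worst case hardness was proved by Natarajan (1995) and Zhang et al. (2014). Gupte et al. (2024) derived average case hardness from lattice problems, either for ill-conditioned designs or in a regime where the coefficients are not identifiable. Reductions of this kind may choose the coefficients or their distribution. Here the coefficients must be independent, with a Gaussian slab, and such randomness can make regression problems easier (Chandrasekaran et al., 2025). For this prior, a computationally hard phase is predicted by statistical physics (Krzakala et al., 2012), and lower bounds are known for first order methods (Celentano et al., 2020). We are not aware of an earlier reduction from a standard assumption that works at constant density and bounded condition number.

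The main obstacle is that the data are centered Gaussian given the set of signals. The model therefore has no discrete amplitudes with which to do arithmetic. We use instead the *number* of nonzero contributions to a block of measurements, and arrange that essentially only its parity carries information. Several devices are borrowed. Hiding a sum by a wide random mask is standard in cryptography, and the use of unlabelled contributions resembles Ishai et al. (2006). Replacing weak leakage by rare complete disclosure follows Duc et al. (2014). The closure operation in the Appendix comes from proof complexity (Alekhnovich and Razborov, 2001).

Section 2 describes the model and the hardness assumption. Section 3 states the main results. Section 4 constructs the correlation matrices and lists their properties, and Section 5 contains concluding remarks. All proofs are given in the Appendix.

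## 2. Preliminaries and the Hardness Assumption

We observe $X$, where
$$X\mid\theta\sim N_n(\theta,\Sigma),\qquad \theta_i\stackrel{i.i.d.}{\sim}(1-p)\,\delta_{\{0\}}+p\,N(0,V),\tag{2.1}$$
and $\Sigma$ is a known positive definite correlation matrix. We test $H_{0i}:\theta_i=0$ against $H_{Ai}:\theta_i\ne0$ for $i=1,\dots,n$. Put $\nu_i=I\{\theta_i\neq0\}$, and call coordinate $i$ a *signal* if $\nu_i=1$. A possibly randomized procedure $\Phi=(\phi_1,\dots,\phi_n)\in\{0,1\}^n$ has risk
$$\mathcal R(\Phi,\Sigma)=E\sum_{i=1}^n I\{\phi_i\ne\nu_i\}.$$
The minimum $\mathcal R^*(\Sigma)$ is attained by the Bayes rule, which rejects $H_{0i}$ when $P(\nu_i=1\mid X)>1/2$. Accepting every null hypothesis has risk $np$. The mFDR is the expected number of false rejections divided by the expected number of rejections.

All our matrices have rational entries of polynomial length. We call a procedure *efficient* if it is computed by randomized Boolean circuits of size $n^{O(1)}$ whose input is $\Sigma$, together with $X$ truncated to $n^{O(1)}$ binary digits. The circuits may depend arbitrarily on $n$, $p$ and $V$. Every polynomial time algorithm is efficient, including finite precision implementations of the BH, MRD and BSD methods.

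**Assumption A** (sparse learning parity with noise). *Fix an integer $b\geq1$ and $\eta\in(0,1/2)$. Let $S_1,\dots,S_{br}$ be uniform 3-element subsets of $\{1,\dots,r\}$, let $x$ be uniform on $\{0,1\}^r$, and let $e_j\sim\mathrm{Bernoulli}(\eta)$, all independent. Then circuits of size $r^{O(1)}$ have advantage $o(1)$ in distinguishing*
$$\Big(S_j,\ \sum_{v\in S_j}x_v+e_j \bmod 2\Big)_{j\le br}$$
*from the same sets accompanied by independent uniform bits.*

Here the advantage is the absolute difference between the two acceptance probabilities. This assumption goes back to Feige (2002) and Alekhnovich (2003), and its variants are widely used in cryptography. It involves only linearly many equations, whereas known polynomial time algorithms need about $r^{3/2}$. See Feldman et al. (2018) for supporting lower bounds.

## 3. Inapproximability of the Bayes Risk

Given $T>0$, call a signal *weak* if $|\theta_i|\le T$. The expected number of weak signals is
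$$w=np\,P\{|N(0,V)|\le T\}.$$

**Theorem 3.1.** *Suppose Assumption A holds. For every $\varepsilon\in(0,1)$ and $C\ge1$ there are constants $T\ge C$, $K<\infty$ and $p_0>0$ with the following property. Let $p=p_n$ and $V=V_n$ satisfy, for some fixed $a>0$,*
$$p\le p_0,\qquad np\ge n^a,\qquad 1\le V\le C\log(1/p).$$
*Then, for all large $n$, there is a distribution $\mathcal D_n$ on a finite set $\mathcal C_n$ of $n\times n$ correlation matrices such that:*

1. *Every $\Sigma\in\mathcal C_n$ has its eigenvalues in $[p/K,2]$ and its off-diagonal entries in $[-\varepsilon,\varepsilon]$.*
2. *Every $\Sigma\in\mathcal C_n$ satisfies $\mathcal R^*(\Sigma)\le\varepsilon w$.*
3. *Every efficient $\Phi$ satisfies $E_{\Sigma\sim\mathcal D_n}\mathcal R(\Phi,\Sigma)\ge(1-\varepsilon)w$ for all large $n$.*
4. *With $\Sigma\sim\mathcal D_n$, every efficient $\Phi$ satisfies, for all large $n$,*
$$E\,\#\{\text{weak signals rejected}\}\le\varepsilon w+\varepsilon\,E\,\#\{\text{rejections}\}.$$

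*Proof.* See Appendix.

Parts 1 and 2 do not use Assumption A. The first consequence concerns fixed $p$ and $V$.

**Corollary 3.1.** *Suppose Assumption A holds. Fix $V\ge1$ and $\varepsilon\in(0,1/10]$. For every sufficiently small fixed $p$ there are classes $\mathcal C_n$ of correlation matrices, with condition numbers bounded uniformly in $n$, on which $\mathcal R^*(\Sigma)\le\varepsilon np$. Moreover, for each efficient algorithm the following hold for all large $n$.*

*(a) As a testing procedure, it has risk at least $(1-\varepsilon)np$ for some $\Sigma\in\mathcal C_n$.*

*(b) If its mFDR is at most $1/2$ throughout $\mathcal C_n$, then its expected number of true discoveries is at most $\varepsilon np$ for some $\Sigma\in\mathcal C_n$.*

*(c) For some $\Sigma\in\mathcal C_n$, the expected total variation distance between the law of its output given $X$ and the posterior law of $\nu$ exceeds $1/8$.*

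*Proof.* See Appendix.

The second consequence includes the regime $V\asymp\log(1/p)$, in which the ABOS property is usually studied.

**Corollary 3.2.** *Suppose Assumption A holds. Let $p_n\to0$, $np_n\ge n^a$ for some $a>0$, and $1\le V_n=O(\log(1/p_n))$. Let $K_n\to\infty$ arbitrarily slowly. Then every efficient $\Phi$ satisfies*
$$\sup_\Sigma\frac{\mathcal R(\Phi,\Sigma)}{\mathcal R^*(\Sigma)}\longrightarrow\infty,$$
*where the supremum is over correlation matrices with eigenvalues in $[p_n/K_n,2]$.*

*Proof.* See Appendix.

## 4. Construction of the Correlation Matrices

We first describe a system of noisy linear measurements of $\theta$, and then convert it into a correlation matrix.

The idea is as follows. Almost all coordinates lie in clusters of size $L$, and it is easy to see which clusters contain a signal. A signal also leaves one mark in one of $L$ cells, according to its place in the cluster. The remaining coordinates scatter many similar marks over the cells. The parities of the numbers of these marks obey noisy linear equations. Anyone who solves the equations can find the cell with the wrong parity, but to an efficient procedure the parities look random.

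We choose a large even integer $q$, then a small $p_0$ depending on $q$, and finally let $n\to\infty$. Constants in $O(\cdot)$ are absolute, while those in $O_q(\cdot)$ may depend on $q$. We assume $p\le p_0$, $np\ge n^a$ and $1\le V\le q\log(1/p)$, and put
$$T=\sqrt{\log q},\qquad t=\lceil\sqrt V\rceil/q,\qquad R=q^{90}\lceil\sqrt V\rceil,$$
$$M=q^5,\quad D=q^{62},\quad L=q^{70},\quad \eta=q^{-200},\quad \tau_1=q^{-4},\quad\tau_2=q^{-401}.$$
No attempt is made to optimize these exponents.

### 4.1. The measurements

**Checks.** Let $r$ be a multiple of $R$, and call $1,\dots,r$ *variables*. Let $H=(S_1,\dots,S_{(q+1)r})$ consist of independent uniform 4-element sets of variables, called *checks*. The first $qr$ are *key* checks and the last $r$ are *carrier* checks. A check is *dropped* if it contains a variable lying in more than $q^2$ checks. Otherwise it is *active*.

**Cells and tokens.** Each check owns a *cell*, which is a vector of measurements. A carrier cell has $D$ positions and a key cell has $q^{220}$ positions. A *token* for a cell is a random vector $u\mathbf 1_k$. Here $\mathbf 1_k$ is the unit vector at a uniformly chosen position $k$. Independently, $u$ is uniform on the midpoints of $q^{500}$ equal subintervals of $[-1,1]$.

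**Sources.** Each variable and each check is a *source*, which emits independent tokens.

- Variable $v$ draws a uniform bit $x_v$. If $x_v=1$, it emits one token into the cell of every active check containing $v$. Otherwise it emits nothing.
- Check $j$ independently draws $e_j\sim\mathrm{Bernoulli}(\eta)$ and $M_j$ uniform on $\{M+1,\dots,2M\}$. It emits $2M_j+e_j$ tokens into its own cell.

There are $O_q(1)$ types of source, and all the probabilities are rational. Hence, for some $s=s(q)$, the random choices of each source are a fixed function of a uniform element of $\{1,\dots,s\}$.

**Bundles.** Divide the $(q+2)r$ sources into *bundles* of $R$ consecutive sources. A *seed* $\omega\in\{1,\dots,s\}^R$ determines all the choices of the sources in a bundle. To each bundle and each seed we allot
$$N=\lceil q^{12}/(ps^R)\rceil$$
coordinates of $\theta$. For such a coordinate $i$, let $a_{ij}$ be the sum of the tokens that its seed emits into cell $j$.

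Since $R=O_q(\sqrt{\log(1/p)})$, we may assume $s^R\le p^{-1/4}$ and $N\ge p^{-3/4}\geq L$. The expected number of signals in a bundle lies in $[q^{12},2q^{12}]$.

**Groups.** Divide the carrier checks into $r/L$ *groups* of size $L$. To each group we allot an $N'\times L$ array of coordinates $\theta_{cj}$, where $N'=\lceil q^{-2}/(pL)\rceil\ge L$. The columns $j$ are the checks of the group, and the rows $c$ are called *clusters*. The expected number of signals in a group is $\mu=pN'L\in[q^{-2},2q^{-2}]$.

**Measurements.** For each cell $j$ and each cluster $c$, let
$$Y_j=\frac1t\sum_i\theta_ia_{ij}+\frac1q\Big(\sum_c\theta_{cj}\Big)\mathbf 1_1+\text{noise},\qquad Y'_c=\sum_j\theta_{cj}+\text{noise}.\tag{4.1}$$
The first sum is over the coordinates of the bundles, and the second term is absent for key cells. The noise variables are independent and centered normal. Their standard deviation is $\tau_1$ at position 1 of a carrier cell, $\tau_2$ at all other positions, and $\sqrt p$ in $Y'_c$. After dividing each measurement by this standard deviation, we write (4.1) as $\mathbf Y\sim N(B\theta,I)$.

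Take $r$ as large as possible using at most $n$ coordinates. The leftover coordinates do not enter (4.1). For large $n$,
$$np\le r\le q^{72}np,\qquad E\,\#\{\text{signals outside the groups}\}=O\big(q^{-5}np/\sqrt V\big).\tag{4.2}$$
Indeed, the expected number of signals is between $q^{-72}r$ and $2q^{-72}r$ in the groups. It is $O(q^{-77}r/\sqrt V)$ in the bundles and $O_q(\sqrt V)$ among the leftover coordinates, while $V\le q\log n$.

### 4.2. The correlation matrix

Let $W\sim N(\theta,\frac12I)$ be conditionally independent of $\mathbf Y$ given $\theta$.

**Lemma 4.1.** *From $H$ one can compute in polynomial time a rational correlation matrix $\Sigma_H$ with eigenvalues in $[p/K,2]$, where $K=K(q)$, and with off-diagonal entries $O(1/L)$. Without knowing $\theta$, one can generate:*

*(a) $X\sim N(\theta,\Sigma_H)$ from $(W,\mathbf Y)$, by an efficiently computable linear map and the addition of independent normal noise;*

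*(b) a vector with law $N(B\theta,I)$ from $X$.*

*Proof.* See Appendix.

### 4.3. Risk of the Bayes rule

Call $H$ *regular* if it has the following two properties.

- At most $q^{-200}r$ checks are dropped.
- Every $z\in\{0,1\}^r$ with at least $q^{-100}r$ ones and at least $q^{-100}r$ zeros has an odd sum over at least $q^{-100}r$ key checks.

**Lemma 4.2.** *Each check is dropped with probability at most $q^{-203}$, and $H$ is regular with probability $1-O(1/q)-o(1)$.*

*Proof.* See Appendix.

**Lemma 4.3.** *If $H$ is regular, then $\mathcal R^*(\Sigma_H)=O\big(np/(q\sqrt V)\big)$.*

*Proof.* See Appendix.

### 4.4. Risk of efficient procedures

We first show that, even given $W$, most bundles contain a signal whose seed is completely unknown.

**Lemma 4.4.** *For each bundle one can define an event, that the bundle is* sealed, *and a random* record. *Both are functions of the bundle's part of $(\theta,W)$ and independent randomness, and neither depends on $H$. They have the following properties.*

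1. *The bundle is sealed with probability at least $1-3q^{-5}$.*
2. *The record states whether the bundle is sealed and contains its part of $W$. For an unsealed bundle it also contains its part of $\theta$.*
3. *A sealed bundle has one designated* hidden *signal, with value in $[t,(1+q^{-10})t]$. The record contains this value, and the locations and values of all other signals in the bundle. Given the record, the seed of the hidden signal is uniform.*

*Proof.* See Appendix.

Let $x_v$ and $e_j$ now denote the bits in the seeds of the hidden signals, with value 0 for sources in unsealed bundles. Put $b_j=\sum_{v\in S_j}x_v+e_j \bmod 2$ for an active check, and $b_j=e_j$ for a dropped one.

Let $G_j$ be the contribution of the hidden signals to $Y_j$, plus the noise in that cell. Given $H$, the records and all the bits, the $G_j$ are independent. The conditional law $P_{j,z}$ of $G_j$ depends on the bits only through $z=((x_v)_{v\in S_j},e_j)$.

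Call a token *ideal* if $u$ is instead uniform on $[-1,1]$. For a given cell and $b\in\{0,1\}$, let $Q_b$ be the law of its noise plus $b+2M'$ independent ideal tokens, where $M'$ is uniform on $\{M+3,\dots,2M\}$. The next lemma says that a cell usually reveals only $b_j$.

**Lemma 4.5.** *If the source $j$ lies in a sealed bundle, then*
$$P_{j,z}=(1-8q^{-5})\,Q_{j,b_j}+8q^{-5}P'_{j,z}\tag{4.3}$$
*for probability measures $Q_{j,0}$, $Q_{j,1}$ and $P'_{j,z}$. The measures $Q_{j,b}$ are determined by the records, by $S_j$, and by whether $j$ is dropped. They satisfy $\|Q_{j,b}-Q_b\|_{TV}=O(q^{-94})$.*

*Proof.* See Appendix.

Consider finally the following experiment. Draw $H$, and choose a group uniformly. Draw $(\theta,X)$ from (2.1) with $\Sigma=\Sigma_H$, conditioned on this group containing exactly one signal, which is weak. Say that $\Phi$ *succeeds* if it rejects at this signal and makes at most $\sqrt q$ rejections in the group.

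**Lemma 4.6.** *Under Assumption A, every efficient procedure succeeds with probability $O(q^{-1/2})+o(1)$.*

*Proof.* See Appendix.

## 5. Concluding Remarks

Known dependence can make almost every signal identifiable while being of almost no use to any efficient procedure. Optimality theorems for the BSD and MRD methods must therefore restrict the correlation matrix. At a fixed small $p$, it is not enough to assume small correlations and a condition number bounded in $n$. Corollary 3.1(c) shows that Markov chain Monte Carlo methods face the same limitation.

The result has three limitations. It is conditional, which is unavoidable at present because the sums defining the Bayes rule can be evaluated in polynomial space. The constant $p_0$ given by the proof is extremely small, so moderate proportions of signals are not covered. The matrices are specially constructed, so there is no conflict with the good performance of BSD in factor models.

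It would be interesting to extend Corollary 3.1 to a constant gap for every $p\in(0,1)$. Another open problem is to find the largest lower bound on the eigenvalues for which Corollary 3.2 remains true.

## A. Appendix

We begin with a consequence of Assumption A, obtained by the familiar device of adding two equations that share a variable.

**Lemma A.1.** *Assumption A implies the same statement for at most $br$ independent uniform sets, each of a prescribed size 3 or 4, uniformly over the prescribed sizes.*

*Proof.* Start with $20(b+1)r$ triples on $2r$ variables, with noise rate $\eta/2$. Call the last $r$ variables auxiliary. With probability $1-o(1)$, at least one ninth of the triples contain no auxiliary variable and at least one third contain exactly one.

Pair up triples of the second kind that share their auxiliary variable, without looking at their other elements. At most $r$ remain unpaired. Add the two equations in each pair, discarding the pair if its other elements overlap, which has probability $O(1/r)$.

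With probability $1-o(1)$, we obtain at least $br$ independent uniform sets of each size on the first $r$ variables. Their noise bits are independent with rates at most $\eta$, and independent flips raise both rates to $\eta$. The same operations map uniform bits to uniform bits. Uniformity over the sizes follows because the worst choice for each $r$ can be built into the circuit. ∎

**Proof of Lemma 4.1**

Let $Z_k$ be the $k\times k$ matrix with unit diagonal and off-diagonal entries $-1/(k-1)$. Form a block diagonal matrix $Z$ with a block $Z_N$ for each bundle and seed, a block $Z_{N'}\otimes Z_L$ for each group, and a block $1$ for each leftover coordinate.

Coordinates with the same bundle and seed have equal columns in $B$. A group enters (4.1) only through its row and column sums. Hence $BZ=0$. Moreover, $Z$ is symmetric with unit diagonal, and
$$|Z_{ik}|\le 2/L\ \ (i\neq k),\qquad \sum_{k\ne i}Z_{ik}^2\le 3/L,\qquad\|Z\|\le1+3/L.\tag{A.1}$$

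Put $\Sigma_0=(2I+B^TB)^{-1}$ and $d_i=1-(\Sigma_0)_{ii}\in[1/2,1)$. By (A.1), the linear system $\sum_kZ_{ik}^2\gamma_k=d_i$ has a unique solution, and $\max_i|\gamma_i|\le2$. It follows that $\gamma_i\ge1/2-6/L\geq1/3$, and then that $\gamma_i\le d_i\le1$. Define
$$\Sigma_H=\Sigma_0+Z\,\mathrm{diag}(\gamma)\,Z.$$
This matrix has unit diagonal, and its eigenvalues lie between $(2+\|B\|^2)^{-1}$ and 2.

In the part of $B$ belonging to the cells, every row has $\ell_1$ norm $O_q(1/p)$, since at most five bundles feed a cell. Every column has $\ell_1$ norm $O_q(1)$, since $R/t=q^{91}$. This part therefore has squared norm $O_q(1/p)$. The part belonging to the clusters has squared norm $L/p$. This proves the eigenvalue bounds.

If $z$ is the $i$-th column of $Z$, the Cauchy–Schwarz inequality gives
$$(\Sigma_0)_{ii}\ge (z^T\Sigma_0^{-1}z)^{-1}=(2\|z\|^2)^{-1}.$$
Thus the positive semidefinite matrix $\frac12I-\Sigma_0$ has diagonal entries $O(1/L)$, and so all its entries are $O(1/L)$. By (A.1), the same holds for the off-diagonal entries of $Z\,\mathrm{diag}(\gamma)Z$.

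For (a), take an independent $\zeta\sim N(0,I)$ and set
$$X=\Sigma_0(2W+B^T\mathbf Y)+Z\,\mathrm{diag}(\gamma)^{1/2}\zeta.\tag{A.2}$$
For (b), note that $BX\sim N(B\theta,B\Sigma_0B^T)$ and $B\Sigma_0B^T\preceq I$. It suffices to add independent normal noise. ∎

**Proof of Lemma 4.2**

A given check is dropped with probability at most
$$4P\{\mathrm{Bin}(2qr,4/r)\ge q^2\}\le4(8e/q)^{q^2}\le q^{-203}.$$
Markov's inequality gives the first property of regularity.

For the second, let the less frequent symbol of $z$ occur $\beta r$ times, where $q^{-100}\le\beta\le1/2$. A random check has an odd sum with probability at least $4\beta(1-\beta)^3-o(1)\ge\beta/3$. By Chernoff's bound, the probability that fewer than $q\beta r/6$ key checks have an odd sum is at most $e^{-q\beta r/24}$. There are at most $2e^{\beta r(1+100\log q)}$ such vectors $z$. For large $q$, the union bound over all $z$ is $o(1)$. ∎

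**Proof of Lemma 4.3**

It suffices to exhibit a randomized rule with the stated risk. By Lemma 4.1(b), it may use both $X$ and measurements distributed as in (4.1). We use union bounds, so their dependence is immaterial.

*The rule.* A position is *lit* if its measurement exceeds $q$ noise standard deviations in absolute value. The *reading* of a cell is its number of lit positions modulo 2. Choose $\hat x\in\{0,1\}^r$ so that $\sum_{v\in S_j}\hat x_v \bmod 2$ equals the reading for as many key checks as possible. The *prediction* for a carrier cell is this sum if the check is active, and 0 if it is dropped. A carrier cell is *flagged* if position 1 is lit and its reading differs from the prediction.

Accept all hypotheses outside the groups. In cluster $c$, proceed as follows.

- If $|Y'_c|<1/(2q)$, reject nothing.
- If $|Y'_c|>\log q$, reject only at the coordinate with the largest $|X_{cj}|$.
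- Otherwise, reject only at $(c,j)$ if $j$ is the unique flagged cell of the group. If there is no such cell, reject nothing.

*Errors in reading.* Let $\bar x_v$ and $\bar e_j$ be the sums modulo 2 of the corresponding bits over all signals in the relevant bundle. Let $n_j$ be the total number of tokens that the signals of the bundles send to cell $j$. Modulo 2,
$$n_j=\sum_{v\in S_j}\bar x_v+\bar e_j\quad(j\text{ active}),\qquad n_j=\bar e_j\quad(j\text{ dropped}).\tag{A.3}$$

Up to total variation distance $O(q^{12}p)$, which is negligible below, each of the at most five bundles feeding a cell has a Poisson number of signals with independent uniform seeds. In this approximation $En_j^k=O(q^{17k})$ for $k\le3$, and the positions of the tokens are independent and uniform.

Call cell $j$ *faulty* if any of the following occurs:

- $\bar e_j=1$;
- one of its noise variables exceeds $q$ standard deviations in absolute value;
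- one of its tokens has scaled size $|\theta_iu/t|\le2q\tau_2$.

A given token is that small with probability $O(q^{-200})$, since this requires $|\theta_i|/\sqrt V\le q^{-200}$ or $|u|\le q^{-200}$. Hence a cell is faulty with probability $O(q^{-183})$.

A *collision* occurs when two tokens share a position. It has probability $O(q^{-186})$ in a key cell and $O(q^{-28})$ in a carrier cell. Position 1 of a carrier cell holds a token with probability $O(q^{-45})$. The probability that it holds a token and the cell also has a collision is $O(En_j^3/D^2)=O(q^{-73})$.

*Errors in prediction.* A key cell with no fault and no collision reads $n_j \bmod 2$. By (A.3) and regularity, the expected number of key readings that disagree with $\bar x$ is $O(q^{-182}r)$. With probability $1-O(q^{-82})$, this number is below $q^{-100}r/2$.

In that case $\hat x+\bar x$ has an odd sum over fewer than $q^{-100}r$ key checks. By regularity, $\hat x$ or its complement differs from $\bar x$ in fewer than $q^{-100}r$ variables. Complementing changes no prediction, because checks have even size. Therefore at most $q^{-98}r$ predictions differ from those based on $\bar x$. These affect a fraction at most $q^{-28}$ of the groups.

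*Locating a signal.* The events considered so far are independent of the coordinates in the groups. Condition on a signal of value $\vartheta$, with $|\vartheta|\ge1/q$, at a uniformly chosen location $(c,J)$ in the groups, and on there being no other signal in its cluster. With probability $1-O(q^{-2})$, all of the following hold.

- The group contains no other signal, no faulty cell and no wrong prediction.
- No cell of the group has both a collision and a token at position 1.
- Cell $J$ has neither a collision nor a token at position 1.

Since $|\vartheta|/q>2q\tau_1$, position 1 of cell $J$ is then lit. This cell reads $n_J+1 \bmod 2$ and is flagged. If position 1 of another cell $j$ of the group is lit, it holds a token. That cell then has no collision, reads $n_j \bmod 2$, and is not flagged.

*The risk.* Let $f(\vartheta)$ be the conditional probability of an error in cluster $c$. For $|\vartheta|\ge1/q$,
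$$f(\vartheta)\le2e^{-\vartheta^2/(8p)}+2Le^{-\vartheta^2/8}I\{|\vartheta|\ge\tfrac23\log q\}+O(q^{-2})I\{|\vartheta|\le2\log q\}.$$
The first term bounds $P\{|Y'_c-\vartheta|>|\vartheta|/2\}$. The other two bound the errors in the second and third cases of the rule. Using $f\le1$ for $|\vartheta|<1/q$, we obtain $\int f=O(1/q)$.

The slab density is at most $1/\sqrt V$, and a cluster with one signal incurs at most two errors. Such clusters therefore contribute $O(np/(q\sqrt V))$ to the risk. Clusters with no signal contribute at most $2ne^{-1/(8q^2p)}$, and those with several signals contribute at most $2np^2L$. Both quantities are $O(np/(q\sqrt V))$ for small $p_0$. The coordinates outside the groups are covered by (4.2). ∎

**Proof of Lemma 4.4**

A signal falls in $[t,(1+q^{-10})t]$ with probability at least $q^{-11}/3$. Thus the bundle contains such a signal with probability at least $1-e^{-q/3}$. If it does, choose one uniformly, with location $\iota$ and value $\vartheta$. Let $\theta^-$ be the bundle's part of $\theta$ with this signal set to zero. Note that $e^{2\vartheta^2}\le p^{-1/4}$ for large $q$.

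By exchangeability, given $(\theta^-,\vartheta)$, the location $\iota$ is uniform on the zeros of $\theta^-$. Given also $W$, its seed equals $\omega$ with probability $\pi(\omega)$ proportional to
$$\Lambda_\omega=\sum_{i\text{ with seed }\omega,\ \theta_i^-=0}\exp(2\vartheta W_i-\vartheta^2).$$

Let $\Lambda_\omega^0$ be the sum of $\exp\{2\vartheta(W_i-\theta_i)-\vartheta^2\}$ over all $N$ coordinates with seed $\omega$. Given $(\theta,\iota)$, its terms are independent, with mean 1 and variance at most $p^{-1/4}$. By Chebyshev's inequality, for $\delta>0$,
$$P\Big\{\max_\omega|\Lambda^0_\omega/N-1|>\delta\Big\}\le \frac{s^Rp^{-1/4}}{N\delta^2}\le \frac{p^{1/4}}{\delta^2}.$$
The two sums differ only at the signals, so
$$E\sum_\omega|\Lambda_\omega-\Lambda_\omega^0|=O(q^{12}+p^{-1/4}).$$
Since $N\ge p^{-3/4}$, it follows that $\max_\omega|\Lambda_\omega/N-1|\to0$ in probability as $p\to0$, uniformly over the permitted $V$.

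Hence, for small $p_0$, with probability at least $1-2q^{-5}$ a signal is chosen and
$$\pi(\omega)\ge(1-q^{-5})s^{-R}\quad\text{for all }\omega.$$
This condition is determined by $(\theta^-,\vartheta,W)$. When it holds and the seed of $\iota$ is $\omega$, declare the bundle sealed with probability $(1-q^{-5})s^{-R}/\pi(\omega)$. In all other cases it is unsealed. Given $(\theta^-,\vartheta,W)$ and that the bundle is sealed, the seed is uniform. ∎

**Proof of Lemma 4.5**

Let $\tilde P_{j,z}$ be the law obtained by replacing the hidden tokens with ideal ones. There are at most $5M$ tokens, and a coupling moves each scaled token by at most $2q^{-500}$. Every noise standard deviation in the cell is at least $\tau_2$, so
$$\|P_{j,z}-\tilde P_{j,z}\|_{TV}\le10Mq^{-500}/\tau_2=10q^{-94}.$$

The number of hidden tokens is $b_j+2(M_j+k)$, where $k\in\{0,1,2\}$ depends on $z$. Whatever $k$ is, $M_j+k$ takes each value in $\{M+3,\dots,2M\}$ with probability $1/M$. Each ideal token is multiplied by a factor in $[1,1+q^{-10}]$, so its law dominates $(1+q^{-10})^{-1}$ times the unscaled law. Therefore, as measures,
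$$\tilde P_{j,z}\ge(1-2/M)(1+q^{-10})^{-5M}Q_{b_j}\ge(1-7q^{-5})Q_{b_j}.$$

For each $b$, take the pointwise minimum of the densities of $(1-7q^{-5})Q_b$ and of the at most 16 laws $P_{j,z}$ with $b_j=b$. Its mass is $1-7q^{-5}-O(q^{-94})\ge1-8q^{-5}$. Normalizing it gives a measure $Q_{j,b}$ with the required properties. ∎

**Proof of Lemma 4.6**

We generate $X$ by (A.2). We realize the mixtures (4.3) by tossing an independent coin for each check, with probability $8q^{-5}$ of heads. Call a check *exposed* if its bundle is unsealed or its coin shows heads. For an unexposed check, $G_j$ is drawn from $Q_{j,b_j}$. The records and coins are independent of $H$.

*Step 1: closing the set of disclosed variables.* Let $\Gamma_0$ consist of the variables that lie in an unsealed bundle or in an exposed check. Starting from $\Gamma_0$, repeatedly add all variables of any check that already has at least two variables in the set. Let $\Gamma$ be the final set. Call a check *free* if it is not contained in $\Gamma$. A free check is unexposed and has three or four variables outside $\Gamma$.

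Put $h=q^{-3}r$. Since $E|\Gamma_0|=O(q^{-4}r)$, we have $|\Gamma_0|\le h/2$ with probability $1-O(1/q)$. The probability that some $h$ checks lie within a set of $5h/2$ variables is at most
$$\binom{2qr}{h}\binom{r}{5h/2}\Big(\frac{5h}{2r}\Big)^{4h}\le\big(O(q^{-1/2})\big)^h=o(1).$$

List the checks contained in $\Gamma$, starting with those used in its construction, in order. Each adds at most two variables. If there were $h$ of them, the first $h$ would lie within $|\Gamma_0|+2h$ variables. Thus, with probability $1-O(1/q)-o(1)$,
$$\text{fewer than } h \text{ checks are not free, and } |\Gamma|\le 5h/2.\tag{A.4}$$

*Step 2: replacing parities by uniform bits.* Condition on the records, the coins, $\Gamma$ and all the intersections $S_j\cap\Gamma$. Suppose the sets $S_j\setminus\Gamma$ are replaced by other sets of the same sizes outside $\Gamma$. This changes neither $\Gamma_0$ nor the checks used to construct $\Gamma$, and it permits no further addition. So $\Gamma$ is unchanged.

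It follows that the sets $S_j\setminus\Gamma$, for free $j$, are conditionally independent and uniform. The bits $x_v$ for $v\notin\Gamma$, and $e_j$ for free $j$, retain their independent laws. Hence
$$\Big(S_j\setminus\Gamma,\ \ \beta_j=\sum_{v\in S_j\setminus\Gamma}x_v+e_j\bmod2\Big)_{j\text{ free}}\tag{A.5}$$
is an instance of the problem in Lemma A.1. On (A.4), it has at least $r/2\ge n^a/2$ variables and at most $(q+1)r$ equations.

The experiment can be run from (A.5) by a circuit of polynomial size. To see this, draw the following in advance:

- the objects on which we conditioned, and the bits $x_v$ for $v\in\Gamma$;
- the chosen group, the parts of $(\theta,W)$ outside the bundles, the $Y'_c$, the vector $\zeta$, and the random bits of $\Phi$;
- fresh bits $e_j$, to be used for checks that are dropped or not free;
- a sample of $G_j$ for every $j$ and every possible value of $S_j$, of its status as active or dropped, and, for free $j$, of $b_j$.

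There are polynomially many such samples. Given (A.5), the circuit recovers $H$, $B$ and $\Sigma_H$. For each free active check it computes $b_j=\beta_j+\sum_{v\in S_j\cap\Gamma}x_v \bmod 2$. It selects the appropriate samples $G_j$, forms $\mathbf Y$ and $X$, runs $\Phi$, and reports whether $\Phi$ succeeds.

Polynomially many digits suffice for this computation. Because of $\zeta$, each $X_i$ has a density bounded by 1, so with enough extra digits its truncation is correct except with exponentially small probability.

For every fixed outcome of the advance draws, this is a circuit to which Lemma A.1 applies. Consequently, replacing the $\beta_j$ by independent uniform bits changes the success probability by $O(1/q)+o(1)$. We now work in this modified experiment.

*Step 3: the signal cannot be located.* Let $(c,J)$ and $\vartheta$ be the location and value of the signal in the chosen group. Let $F$ be the set of free active checks in that group. The check $J$ is uniform among all carrier checks, independently of $H$, the records and the coins. By (A.4) and Lemma 4.2,
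$$P(J\notin F)=O(1/q)+o(1).$$

For $j\in F$, the $G_j$ are now conditionally independent with laws $(Q_{j,0}+Q_{j,1})/2$. At a cost $O(Lq^{-94})$ in total variation, we may take each law to be $\bar Q=(Q_0+Q_1)/2$. Under $\bar Q$, the number of tokens is uniform on $\{2M+6,\dots,4M+1\}$.

Write $\xi_j=W_{cj}-\theta_{cj}$. Condition on all the randomness except $J$ and that used to generate $(G_j,\xi_j)_{j\in F}$. On the event $J\in F$, the output of $\Phi$ is a fixed function of the pairs
$$O_j=\big(G_j+I\{j=J\}(\vartheta/q)\mathbf 1_1,\ \ \xi_j+I\{j=J\}\vartheta\big),\qquad j\in F.$$
Given $J$, these pairs are independent. Let $P_1$ be the law of $O_J$, and $P_0$ the law of each other pair.

Let $g\le P_1$ be the part of $P_1$ on which the following three conditions hold:

- there are at most $4M$ tokens;
- no token is at position 1;
- the likelihood ratio of $N(\vartheta,\frac12)$ to $N(0,\frac12)$, evaluated at the second component, is at most $q^3$.

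This likelihood ratio has mean $e^{2\vartheta^2}\le q^2$ under $P_1$. Hence $g$ has mass $1-O(1/q)$.

We compare an outcome with $k$ tokens under $g$ to one with $k+1$ tokens under $P_0$, exactly one of which is at position 1. The two counts have equal probability, and placing the extra token contributes a factor $(k+1)/D$. Let $\varphi$ be the $N(0,\tau_1^2)$ density. Since $|\vartheta|/q+\tau_1\le1$, the density at position 1 in the second outcome is
$$\frac12\int_{-1}^1\varphi(y-u)\,du\ \ge\ \frac12\int_{-\tau_1}^{\tau_1}\varphi(y-\vartheta/q-u)\,du\ \ge\ \frac{\tau_1}{2}\,\varphi(y-\vartheta/q).$$
The last step uses $\varphi(y+u)+\varphi(y-u)\ge2e^{-1/2}\varphi(y)$ for $|u|\le\tau_1$. Therefore
$$P_0\ge\frac{\tau_1}{Dq^3}\,g=\frac qL\,g.$$

Let $\mathcal L$ be the set of $j\in F$ for which $\Phi$ rejects at $(c,j)$. Take $\mathcal L$ to be empty if there are more than $\sqrt q$ rejections in the group. Then
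$$P(\text{success},\,J\in F)\le O(1/q)+\frac1L\sum_{j\in F}\frac Lq\,P_0^{\otimes F}(j\in\mathcal L)\le O(1/q)+q^{-1/2}.$$
Adding the errors from the three steps completes the proof. ∎

**Proof of Theorem 3.1**

Take $q$ large, with $q\ge C$ and $T\ge C$. Let $\mathcal D_n$ be the law of $\Sigma_H$ given that $H$ is regular. Part 1 follows from Lemma 4.1. Put $\kappa=w/(np)$. Since $\kappa\ge1/(3\sqrt V)$, part 2 follows from Lemma 4.3. By Lemma 4.2, the bound in Lemma 4.6 remains valid after conditioning on regularity.

With probability at least $\mu(1-\mu)\kappa$, a given group contains exactly one signal, which is weak. Unless $\Phi$ then succeeds, it makes an error in that group. By (4.2), $(r/L)\mu=(1-O(q^{-5}))np$. Hence
$$E_{\Sigma\sim\mathcal D_n}\mathcal R(\Phi,\Sigma)\ge\big(1-O(q^{-1/2})-o(1)\big)w,$$
which proves part 3.

For part 4, the expected number of weak signals that lie outside the groups, or share a group with another signal, is $O(w/q)$. Any other rejected weak signal either gives a success or lies in a group with more than $\sqrt q$ rejections. The first kind has expected number $(O(q^{-1/2})+o(1))w$. The number of the second kind is at most $q^{-1/2}$ times the number of rejections. ∎

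**Proof of Corollary 3.1**

Apply Theorem 3.1 with $\varepsilon/4$, choosing $C$ so that $P\{|N(0,V)|>C\}\le\varepsilon/4$. For small $p$ its conditions hold, and $(1-\varepsilon/4)np\le w\le np$. The condition numbers are at most $2K/p$. The bound on $\mathcal R^*$ and statement (a) follow at once.

For (b), let $d$ be the expected number of true discoveries when $\Sigma\sim\mathcal D_n$. The expected number of rejections is at most $2d$. Part 4 gives $d\le\varepsilon np/2+\varepsilon d/2$, so $d\le\varepsilon np$.

For (c), put $\pi_i=P(\nu_i=1\mid X)$. An exact posterior draw, used as a testing procedure, has risk
$$\sum_iE[2\pi_i(1-\pi_i)]\le2\mathcal R^*(\Sigma).$$
Suppose that an efficient sampler is within expected distance $1/8$ of the posterior throughout $\mathcal C_n$. Replace its output by zero whenever it has more than $2np$ ones. Both $\nu$ and the exact draw have at most $2np$ ones, except with exponentially small probability. By coupling, the modified sampler has risk at most
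$$2\varepsilon np+4np/8+o(1)<(1-\varepsilon)np$$
throughout $\mathcal C_n$. This contradicts (a). ∎

**Proof of Corollary 3.2**

Fix $\varepsilon\in(0,1)$ and choose $C$ with $V_n\le C\log(1/p_n)$. Eventually $p_n\le p_0$ and $K_n\ge K$. By Theorem 3.1, the supremum is then at least $(1-\varepsilon)/\varepsilon$ for all large $n$. Since $\varepsilon$ is arbitrary, it tends to infinity. ∎
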